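# How Much Better Is the Bayes Test? Sharp Bounds in Multichannel Signal Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may appear in one of finitely or countably many independent channels. We compare the maximum a posteriori (MAP) test with the optimal Bayes test at the same false alarm probability $\alpha$. We find the exact supremum of the ratio of their miss probabilities over all noise distributions, signals, priors and numbers of channels. It equals $1+\sqrt{\alpha/2}+O(\alpha)$ and is below $1.171$ for $\alpha=0.05$. The supremum of the difference, over all levels, is $0.2058\ldots$. We also prove a sharp converse to the Bonferroni–Šidák correction. Every test, fixed-sample or sequential, can be replaced by separate tests in the channels with no more false alarms, while the miss probability of every signal grows by at most an explicit factor of the same asymptotic form. For Gaussian channels with noise level $\sigma$ we find the energy that the best test saves relative to the MAP test. For many equally likely channels it is asymptotically $\alpha\sigma^2$.

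## 1. Introduction

A multichannel system delivers independent observations $Y=(Y_1,Y_2,\ldots)$. The number of channels is finite or countable, and each $Y_k$ takes values in an arbitrary measurable space. We test the hypothesis of pure noise,
$$\mathrm H_0:\quad Y_k\sim P_k\ \text{ for all }k,$$
against the alternative that exactly one channel carries a signal,
$$\mathrm H_1:\quad Y_k\sim Q\ \text{ for one }k,\qquad Y_j\sim P_j\ \text{ for }j\ne k.$$
Denote the corresponding laws of $Y$ by $\mathbf P_0$ and $\mathbf P_{k,Q}$. A test $\varphi(Y)\in[0,1]$ gives the probability of raising an alarm. Its false alarm and miss probabilities are
$$\alpha_\varphi=\mathbf E_0\,\varphi,\qquad \beta_\varphi(k,Q)=\mathbf E_{k,Q}(1-\varphi).$$

Suppose that the signal falls in channel $k$ with prior probability $\bar\pi_k$, and that $Y_k$ then has a law $Q_k\ll P_k$. Unknown parameters of the signal, such as its energy, are averaged out in $Q_k$. The average miss probability is
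$$\bar\beta_\varphi=\sum_k\bar\pi_k\beta_\varphi(k,Q_k)=\mathbf E_0\Big[(1-\varphi)\sum_kx_k\Big],\qquad x_k=\bar\pi_k\frac{dQ_k}{dP_k}(Y_k).\tag{1}$$

Fix $\alpha\in(0,1)$. By the Neyman–Pearson lemma, (1) is minimized under the constraint $\alpha_\varphi\le\alpha$ by the *Bayes test* $\varphi^\circ$, which compares $\sum_kx_k$ with a threshold. The *MAP test* compares $\max_kx_k$ with a threshold $t$. To allow for ties, we give this name to any test with false alarm probability $\alpha$ of the form
$$\varphi^*=\mathbf 1\{Y_k\in B_k\text{ for some }k\},\qquad \{x_k>t\}\subseteq\{Y_k\in B_k\}\subseteq\{x_k\ge t\}.\tag{2}$$
Random tie-breaking is included by appending an independent uniform variable to each $Y_k$.

The MAP test is easy to calibrate, needs one bit from each channel, and points to the channel that carries the signal. Burnaev and Golubev [1] asked how much is lost by using it in place of the Bayes test. We answer this question for arbitrary independent channels and without passing to a limit.

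The problem has a long history. Stable limit laws for the Bayes statistic were obtained by Dobrushin [2] for Rayleigh channels and by Burnashev and Begmatov [3] for Gaussian channels. The paper [1] treats Gaussian channels with unknown energy and unequal priors; see also the monograph [4]. Numerical work going back to [5] suggests that the two tests perform very similarly in Gaussian noise.

The maximum test is also known to attain the detection boundary for sufficiently sparse signals as the number of channels grows [6–8]. These are first-order asymptotic results for particular noise distributions. A finite-sample bound on its loss of power in one model with beta-distributed coordinates is given in [9]. For a fixed number of channels, rules of maximum type are asymptotically optimal in sequential testing [10] and in change detection [11, 12].

We are not aware of an earlier bound on the ratio of the miss probabilities that depends on $\alpha$ alone. Our bounds rest on a reduction of an arbitrary system to one Bernoulli variable and one Poisson variable. In the worst case the MAP test must act on a single exceedance of a threshold, while the Bayes test waits for a second one.

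Section 2 compares the two tests. Section 3 treats arbitrary tests and all signals at once, and Section 4 returns to the Gaussian model of [1]. All proofs are in the Appendix.

## 2. MAP test

Put $A=1/(1-\alpha)$, and let $\theta>0$ be the root of $e^\theta-\theta=A$. Define
$$C(\alpha)=\max_{\log A\le v\le\theta}\ \frac{A+v+v^2-e^v}{Ae^{-v}+v-1}.\tag{3}$$
The next theorem is our main result.

**Theorem 1.** *For any independent channels, any prior and any MAP test,*
$$\bar\beta_{\varphi^*}\le C(\alpha)\,\bar\beta_{\varphi^\circ}.\tag{4}$$
*For no $\alpha\in(0,1)$ can $C(\alpha)$ be replaced by a smaller number. Moreover,*
$$\frac{\theta}{1-e^{-\theta}}\le C(\alpha)\le\frac{e^\theta-1}{\theta},\tag{5}$$
*so that $C(\alpha)=1+\sqrt{\alpha/2}+O(\alpha)$ as $\alpha\to0$.*

The table shows the bounds (5), together with the constant $K(\alpha)$ of Section 3.

| $\alpha$ | $0.05$ | $0.01$ | $0.001$ |
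|---|---|---|---|
| $C(\alpha)$ lies in | $[1.161,\,1.171]$ | $[1.071,\,1.073]$ | $[1.022,\,1.023]$ |
| $K(\alpha)\approx$ | $1.221$ | $1.082$ | $1.023$ |

Since (4) is multiplicative, it remains informative for strong signals, whose miss probabilities are very small. Its proof uses only that the $x_k$ are independent and nonnegative, so it also covers the improper flat prior on the amplitude used in [1].

The difference between the powers of the two tests has a sharp bound that does not even depend on the level.

**Theorem 2.** *For any independent channels, any prior, any $\alpha$ and any MAP test,*
$$\bar\beta_{\varphi^*}-\bar\beta_{\varphi^\circ}\le\Delta,\qquad \Delta=\frac{3-\sqrt5}{2}\,e^{-(\sqrt5-1)/2}=0.2058\ldots,$$
*and $\Delta$ cannot be decreased.*

**Remark 1.** Let the channels be identical and equally likely. Suppose that for every signal in some family the likelihood ratio is a nondecreasing function of the same continuously distributed statistic $T(Y_k)$. Then the test based on $\max_kT(Y_k)$ is a MAP test for every signal in the family. Thus in Gaussian channels with a random sign, and in Rayleigh channels, a single test is within the factor $C(\alpha)$ of the optimum at every energy and for every number of channels.

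**Remark 2.** An ordinary shift model is almost extremal. Take $n$ equally likely channels with standard exponential noise, let the signal be a shift by $\log(n/0.3554)$, and let $\alpha=0.05$. As $n\to\infty$, the miss probabilities of the maximum test and of the Bayes test tend to about $0.813$ and $0.701$. Their ratio is about $1.160$.

## 3. Channel-by-channel tests

Theorem 1 concerns an average with respect to a given prior. We now show that every test can be nearly matched, for all signals simultaneously, by tests that look at one channel each. Let $\lambda>0$ be the root of $(1+\lambda)e^{-\lambda}=1-\alpha$, and put
$$K(\alpha)=\frac{e^\lambda\log(1+\lambda)}{\lambda}=1+\sqrt{\alpha/2}+O(\alpha).$$

Given a test $\varphi$, let $h_k(y)$ be the integral of $1-\varphi$ over the noise in all channels except the $k$th, with $Y_k=y$ held fixed. Define the local tests and their levels by
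$$\varphi_k(y)=\big(1-K(\alpha)h_k(y)\big)_+,\qquad \alpha_k=\int\varphi_k\,dP_k.$$
The local tests are randomized independently of each other.

**Theorem 3.** *If $\alpha_\varphi\le\alpha$, then*
$$1-\prod_k(1-\alpha_k)\le\alpha_\varphi,\tag{6}$$
*and for every $k$ and every probability measure $Q$,*
$$\int(1-\varphi_k)\,dQ\le K(\alpha)\,\beta_\varphi(k,Q).\tag{7}$$
*For any constant smaller than $K(\alpha)$ there are a system and a test with $\alpha_\varphi=\alpha$ for which no local tests satisfy both (6) and (7).*

The left side of (6) is the probability that some local test raises a false alarm. The left side of (7) is the probability that the channel carrying the signal is not flagged. Hence locating a signal costs at most the factor $K(\alpha)$ more than detecting it.

Theorem 3 also describes which families of signals are detectable. Prescribe miss probabilities for arbitrary sets of signals in each channel. To achieve them at level $\alpha$, it is sufficient that single-channel tests achieve them at levels obeying Šidák's rule $\prod_k(1-\alpha_k)\ge1-\alpha$. The same condition is necessary once the prescribed probabilities are multiplied by $K(\alpha)$.

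For detection, the restriction to one signal is essential. Consider binary channels in which a signal forces $Y_k=1$. The test "at least two ones" never misses a pair of signals, and no collection of local tests does the same at the same level. For locating several signals, however, the bound survives.

**Corollary.** *Consider $n$ channels with noise law $P$ and signal law $Q$. Let $\beta_1(x)$ be the least miss probability in a single channel at level $x$, and let $1\le s\le n$. Suppose that a procedure selects a set of channels and, for every configuration of signals, includes a noise channel with probability at most $\alpha$. If $s$ signals are placed uniformly at random, the expected fraction of them that is not selected is at least*
$$\frac{1}{K(\alpha)}\,\beta_1\big(1-(1-\alpha)^{1/(n-s+1)}\big).$$

For comparison, Šidák's procedure misses the fraction $\beta_1\big(1-(1-\alpha)^{1/n}\big)$.

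The construction of $\varphi_k$ is monotone in $\varphi$, which gives a sequential version. Let each $Y_k=(Y_{k,1},Y_{k,2},\ldots)$ be a random sequence with arbitrary dependence in time.

**Theorem 4.** *Let $\tau$ be a stopping time based on all channels, with $\mathbf P_0\{\tau<\infty\}\le\alpha$. There are randomized stopping times $\tau_k$, each based on its own channel only, such that for all $t$, $k$ and $Q$,*
$$\mathbf P_0\{\min_k\tau_k\le t\}\le\mathbf P_0\{\tau\le t\},\qquad \mathbf P_{k,Q}\{\tau_k>t\}\le K(\alpha)\,\mathbf P_{k,Q}\{\tau>t\}.$$

Summing over $t\ge\nu$ shows that the mean delay after any change point $\nu$ grows by at most the factor $K(\alpha)$. Whenever this delay is $o(\alpha^{-1/2})$, the additive cost of decentralization therefore tends to zero, whatever the number of channels.

## 4. Gaussian channels

In the model of [1], $Y_k=S_k+\sigma\xi_k$, where the $\xi_k$ are independent standard Gaussian variables and at most one $S_k$ is nonzero. Let all $\bar\pi_k$ be positive. The MAP test of that paper raises an alarm if $|Y_k|\ge\sigma z_k$ for some $k$, where
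$$z_k^2=2\log\frac{t^*}{\bar\pi_k},\qquad \alpha_k=\mathbf P\{|\xi_k|\ge z_k\},\qquad\prod_k(1-\alpha_k)=1-\alpha.$$
Its non-detectable signals, in the sense of [1], fill the parallelepiped $|S_k|\le\sigma z_k$. On the faces of this parallelepiped the miss probability is about $1/2$.

Let $\bar\beta_\varphi(\delta)$ be the average miss probability when, with probability $\bar\pi_k$, channel $k$ contains the signal $\pm\sigma\sqrt{z_k^2-\delta}$ with a fair random sign. The largest energy that any test saves relative to the MAP test is
$$\mathcal E(\alpha,\bar\pi)=\sigma^2\sup\Big\{\delta\in[0,\min_kz_k^2]:\ \inf_{\alpha_\varphi\le\alpha}\bar\beta_\varphi(\delta)\le\bar\beta_{\varphi^*}(0)\Big\}.$$

**Theorem 5.** *As $\alpha\to0$, uniformly over all priors and all numbers of channels,*
$$\mathcal E(\alpha,\bar\pi)=\alpha\sigma^2\Big(1-\sum_k\frac{\alpha_k^2}{\alpha^2}+o(1)\Big).$$
*In particular, $\mathcal E=\alpha\sigma^2(1-1/n+o(1))$ for $n$ equally likely channels.*

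**Remark 3.** In [1] the miss probabilities of the two tests are bounded from below on two parallelepipeds whose squared sides differ by $2\sigma^2\log(1/\alpha)$. This difference is interpreted there as the energy saved by the Bayes test. Theorem 5 shows that the saving in fact vanishes as $\alpha\to0$. The lower bounds of [1] are not contradicted. They are limits as the effective number of channels $n$ grows, and near the faces a bounded change of energy alters the miss probability only by $O(1/\sqrt{\log n})$.

## Appendix

Below, $\mathbf E$ and $\mathbf P$ refer to $\mathrm H_0$. We write $\psi=1-\varphi$ and $\psi^*=1-\varphi^*$, and $\Pi_v$ denotes a Poisson variable with mean $v$. Put
$$a=\log A=\lambda-\log(1+\lambda),\qquad C_0=\frac{(1+\lambda)\log(1+\lambda)}{\lambda},\qquad\text{so that }K(\alpha)=AC_0.$$
With $y=\log(1+\lambda)$ we have $C_0=y/(1-e^{-y})$, an increasing function of $y$. Hence $K(\alpha)$ increases in $\alpha$. Also $e^y-y=1+a\le A$, so $y\le\theta$. The fraction in (3) equals $\theta/(1-e^{-\theta})$ at $v=\theta$. Therefore
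$$1<C_0\le\frac{\theta}{1-e^{-\theta}}\le C(\alpha).\tag{8}$$

For a random variable $N\ge0$ define
$$m(N)=\sup_{j\ge0}\big\{j-A\,\mathbf E(j-N)_+\big\},$$
where $j$ runs over the nonnegative reals. If $0\le\psi\le1$, then $N\psi\ge j\psi-(j-N)_+$. This gives the dual form of the Neyman–Pearson bound:
$$\mathbf E\,N\psi\ge(1-\alpha)\,m(N)\qquad\text{whenever }\mathbf E\psi\ge1-\alpha.\tag{9}$$

**Lemma 1.** *Let $v\ge0$.*

(a) $v-a\le C_0\,m(\Pi_v)$.

(b) *Let $u\in[0,1]$, and let $\varepsilon\in\{0,1\}$ be independent of $\Pi_v$ with $\mathbf P\{\varepsilon=0\}=(1-u)(1-\alpha)$. Then $u+v\le C(\alpha)\,m(\varepsilon+\Pi_v)$.*

*Proof.* At first let $q=\mathbf P\{\varepsilon=0\}\in[0,1]$ be arbitrary. For integers $j\ge1$ put
$$F_j(v)=\mathbf P\{\varepsilon+\Pi_v\le j\},\qquad f_j(v)=j-A\,\mathbf E(j-\varepsilon-\Pi_v)_+.$$
Then $m(\varepsilon+\Pi_v)\ge f_j(v)$, and
$$f_1(v)=1-Aqe^{-v},\qquad f_{j+1}-f_j=1-AF_j,\qquad f_{j+1}'=AF_j.$$

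Let $\Gamma_i$ be the $i$th point of a standard Poisson process independent of $\varepsilon$. Then $F_j(v)=\mathbf P\{\Gamma_{j+1-\varepsilon}>v\}$. The density of $\Gamma_{j+1-\varepsilon}$ is
$$\mathbf P\{\varepsilon+\Pi_v=j\}=e^{-v}\frac{v^{j-1}}{(j-1)!}\Big(1-q+\frac{qv}{j}\Big).$$
This density is log-concave in $v$, and hence so is its tail $F_j$. Let $v_j$ be the root of $F_j(v)=1-\alpha$. Then $v_1<v_2<\cdots\to\infty$ and $f_{j+1}(v_j)=f_j(v_j)$.

We claim that
$$\mathbf P\{\varepsilon+\Pi_{v_{j+1}}=j+1\}\le\lambda e^{-\lambda},\qquad j\ge1.\tag{10}$$
This is an instance of the dispersive property of log-concave laws [13], and it can be seen directly. Let $g(x)=x_+e^{-x}$ and $G$ be the density and the distribution function of $\Gamma_2$. Write $g=I\circ G$, where $I(0)=0$. The function $I$ is concave, because $I'(G(x))=1/x-1$ decreases. Now $\Gamma_{j+2-\varepsilon}=\Gamma_2+W$ with $W$ independent of $\Gamma_2$. By Jensen's inequality, the left side of (10) equals
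$$\mathbf E\,g(v_{j+1}-W)\le I\big(\mathbf E\,G(v_{j+1}-W)\big)=I(\alpha)=\lambda e^{-\lambda}.$$

Let $v_j\le v\le v_{j+1}$. We have $AF_j(v_j)=1$, while (10) gives
$$AF_j(v)\ge AF_j(v_{j+1})\ge1-A\lambda e^{-\lambda}=\frac1{1+\lambda}.$$
By log-concavity, $AF_j(v_j+r(v-v_j))\ge(1+\lambda)^{-r}$ for $0\le r\le1$. Hence
$$f_{j+1}(v)-f_j(v_j)\ge(v-v_j)\int_0^1(1+\lambda)^{-r}dr=\frac{v-v_j}{C_0}.$$
Adding these inequalities over consecutive intervals, we obtain
$$m(\varepsilon+\Pi_v)\ge f_1(v_1)+\frac{v-v_1}{C_0},\qquad v\ge v_1.\tag{11}$$

(a) Take $q=1$, so that $v_1=\lambda$. The concave function $C_0f_1(v)-(v-a)$ vanishes at $v=a$ and at $v=\lambda$. This proves the claim on $[a,\lambda]$. For $v>\lambda$ it follows from (11), and for $v<a$ from $m\ge0$.

(b) Take $q=(1-u)(1-\alpha)$. Then $f_1(v)=1-(1-u)e^{-v}$, and $v_1$ is the positive root of
$$e^v=A+(1-u)v.\tag{12}$$
As $u$ runs over $[0,1]$, this root runs over $[\log A,\theta]$. Eliminating $u$ by means of (12) gives
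$$\frac{u+v}{1-(1-u)e^{-v}}=\frac{A+v+v^2-e^v}{Ae^{-v}+v-1}\qquad\text{at }v=v_1.\tag{13}$$
Thus the concave function $C(\alpha)f_1(v)-u-v$ is nonnegative at $v_1$. It is also nonnegative at $0$, which proves the claim on $[0,v_1]$. For $v>v_1$ use (11) and (8). ∎

The next lemma reduces an arbitrary count of independent events to the variable $\varepsilon+\Pi_v$.

**Lemma 2.** *Let $B_k\subseteq D_k$ be events such that the pairs $(B_k,D_k)$ are independent and $\prod_k\mathbf P(B_k^c)=1-\alpha$. Put $N=\sum_k\mathbf 1_{D_k}$ and $\psi^*=\prod_k\mathbf 1_{B_k^c}$. If $0\le\psi\le1$ and $\mathbf E\psi\ge1-\alpha$, then*
$$\mathbf E\,N\psi^*\le C(\alpha)\,\mathbf E\,N\psi,\qquad \mathbf E\,N\psi^*\le\mathbf E\,N\psi+\Delta\,\mathbf EN.\tag{14}$$

*Proof.* It suffices to treat finitely many pairs. Indeed, replace all pairs with $k>n$ by the single pair $B=D=\bigcup_{k>n}B_k$. This leaves $\psi^*$ unchanged. The new count $N^{(n)}$ satisfies $N^{(n)}\le N$ and $N^{(n)}\psi^*\uparrow N\psi^*$.

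Write $\mathbf P(B_k^c)=e^{-a_k}$ and $u_k=\mathbf P(D_k\mid B_k^c)$. Then $\sum_ka_k=a$, and
$$\mathbf E\,N\psi^*=(1-\alpha)\sum_ku_k,\qquad q_k:=\mathbf P(D_k^c)=(1-u_k)e^{-a_k}.\tag{15}$$

We now modify the law of $N$ while keeping all the $u_k$ fixed. Suppose that $a_i,a_k>0$, and vary these two numbers keeping their sum fixed. The product $q_iq_k$ does not change. The sum $q_i+q_k$ is convex in $a_i$, so we can make $a_i$ or $a_k$ zero without decreasing it. The count $\mathbf 1_{D_i}+\mathbf 1_{D_k}$ equals $0$ with probability $q_iq_k$ and is at most $1$ with probability $q_i+q_k-q_iq_k$. So this step makes $N$ stochastically smaller.

After finitely many steps one index, say $k=1$, has $a_1=a$. The other indicators are then Bernoulli variables with means $u_k$. Replace each of them by a Poisson variable with the same mean. This cannot decrease the expectation of a convex function $f$ of the sum, because $f(n)\ge f(0)+n(f(1)-f(0))$ for integers $n\ge0$ (compare [14]).

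We arrive at $\tilde N=\varepsilon+\Pi_v$ as in Lemma 1(b), with $u=u_1$ and $v=\sum_{k\ne1}u_k$. It satisfies
$$m(\tilde N)\le m(N),\qquad\mathbf E\tilde N\le\mathbf EN.$$
The first inequality in (14) now follows from (15), Lemma 1(b) and (9).

For the second inequality take $j=1+v$ in the definition of $m(\tilde N)$. With $q=(1-u)(1-\alpha)=\mathbf E(1+v-\tilde N)$, relations (9) and (15) give
$$\mathbf E\,N\psi^*-\mathbf E\,N\psi\le\mathbf E(1+v-\tilde N)_+-q=\mathbf E(\tilde N-1-v)_+ .$$
The right side equals $(1-q)\,\mathbf E(\Pi_v-v)_++q\,\mathbf E(\Pi_v-v-1)_+$. Since $\mathbf E\tilde N=(1-q)(1+v)+qv$, it remains to check that
$$\mathbf E(\Pi_v-v)_+\le\Delta(1+v),\qquad\mathbf E(\Pi_v-v-1)_+\le\Delta v.\tag{16}$$

We use the identity $\mathbf E[(\Pi_v-v)\mathbf 1\{\Pi_v>i\}]=v\,\mathbf P\{\Pi_v=i\}$. The numbers $\rho_i=\max_v\mathbf P\{\Pi_v=i\}=i^ie^{-i}/i!$ decrease in $i$, and
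$$\rho_1<0.368,\qquad\rho_2<0.271,\qquad\rho_3<0.225,\qquad\rho_4<0.196.$$
Let $i=\lfloor v\rfloor$. Then $\mathbf E(\Pi_v-v)_+/(1+v)=v\,\mathbf P\{\Pi_v=i\}/(1+v)$, and there are three cases.

- For $i=0$ this is $ve^{-v}/(1+v)$. Its maximum is $\Delta$, attained at $v=(\sqrt5-1)/2$.
- For $i=1$ it is $v^2e^{-v}/(1+v)$. Its maximum is attained at $v=\sqrt2$ and is below $0.202$.
- For $i\ge2$ it is at most $\rho_i(i+1)/(i+2)<0.204$.

Finally, with $i=\lfloor v\rfloor+1$,
$$\mathbf E(\Pi_v-v-1)_+=v\,\mathbf P\{\Pi_v=i\}-\mathbf P\{\Pi_v>i\}\le v\,\mathbf P\{\Pi_v=i\}\,\frac{i}{i+1}\le0.2\,v.$$
This proves (16). ∎

**Proof of Theorems 1 and 2.** Let $\psi=1-\varphi^\circ$ and $N_s=\sum_k\mathbf 1\{x_k>s\}$. Since $\sum_kx_k=\int_0^\infty N_s\,ds$, formula (1) gives
$$\bar\beta_{\varphi^\circ}=\int_0^\infty\mathbf E\,N_s\psi\,ds,\qquad\bar\beta_{\varphi^*}=\int_0^\infty\mathbf E\,N_s\psi^*\,ds,\qquad\int_0^\infty\mathbf EN_s\,ds=1.$$
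For $s\ge t$ we have $N_s\psi^*=0$ by (2). For $s<t$ we have $\{Y_k\in B_k\}\subseteq\{x_k>s\}$, so Lemma 2 applies to $N_s$. Integrating (14) over $s$ proves both upper bounds.

*Sharpness.* Take any $v\in[\log A,\theta]$ and define $u\in[0,1]$ by (12). Let $Y_0,\ldots,Y_n$ be uniform on $[0,1]$ under $\mathrm H_0$. Put
$$D_0=[0,\,1-(1-u)(1-\alpha)],\qquad D_k=[0,v/n]\quad\text{for }k\ge1.$$
Let $Q_k$ be uniform on $D_k$, and let $\bar\pi_k=c|D_k|$ with a normalizing constant $c$. Then $x_k=c\,\mathbf 1\{Y_k\in D_k\}$.

The test $\mathbf 1\{Y_0\le\alpha\}$ is a MAP test, and its miss probability is $c(1-\alpha)(u+v)$. Consider also the test that raises an alarm when $Y_k\in D_k$ for at least two indices. As $n\to\infty$, its false alarm probability tends to $\alpha$ by (12), and its miss probability tends to
$$c\,\mathbf P\{\varepsilon+\Pi_v=1\}=c(1-\alpha)\big(1-(1-u)e^{-v}\big).$$
Multiplying this test by a factor tending to one makes its level at most $\alpha$. By (13), the constant $C(\alpha)$ cannot be decreased.

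Now choose $\alpha$ so that $\log A=(\sqrt5-1)/2$, and take $v=\log A$. Then $u=1$ and $c=1/(1+v)$, and the difference of the two miss probabilities tends to $ve^{-v}/(1+v)=\Delta$.

Ties are not essential in these examples. An arbitrarily small increase of $x_0$ on $[0,\alpha]$, followed by renormalization, makes $\mathbf 1\{Y_0\le\alpha\}$ the only MAP test.

*The bounds (5).* The lower bound is contained in (8). The numerator in (3) minus the denominator equals
$$(A-1)(1-e^{-v})+2+v^2-2\cosh v\le(A-1)(1-e^{-v}).$$
The denominator is at least $\theta(1-e^{-v})$, since after substituting $A=e^\theta-\theta$ this inequality reads $e^{\theta-v}\ge1+\theta-v$. Hence $C(\alpha)\le1+(A-1)/\theta=(e^\theta-1)/\theta$. The expansion of $C(\alpha)$ follows from $\theta=\sqrt{2\alpha}+O(\alpha)$. ∎

**Proof of Theorem 3.** Write $K=K(\alpha)$. Inequality (7) follows from $1-\varphi_k\le Kh_k$ and $\int h_k\,dQ=\beta_\varphi(k,Q)$.

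Inequality (6) is trivial if $\alpha_\varphi=0$. Since $K(\cdot)$ is increasing, we may otherwise assume that $\alpha_\varphi=\alpha$. Let $D_k=\{Kh_k(Y_k)<1\}$ and $p_k=\mathbf P(D_k)$. Then $p_k<1$, because $\mathbf E\,Kh_k(Y_k)=C_0>1$. Channels with $p_k=0$ have $\alpha_k=0$ and are omitted. By the definition of $h_k$,
$$\alpha_k=p_k-K\,\mathbf E\,\psi\mathbf 1_{D_k}.$$

Put $\lambda_k=-\log(1-p_k)$. Let $M_k$ be the product of $\mathbf 1_{D_k}$ and a new independent variable distributed as $\Pi_{\lambda_k}$ conditioned to be positive. The $M_k$ are then independent Poisson variables with means $\lambda_k$, and
$$K\,\mathbf E\,M_k\psi=\frac{\lambda_k}{p_k}\,K\,\mathbf E\,\psi\mathbf 1_{D_k}=\lambda_k-\frac{\lambda_k\alpha_k}{p_k}.$$
Apply Lemma 1(a) and (9) to the Poisson variable $\sum_{k\le n}M_k$. This gives
$$\sum_{k\le n}\lambda_k-a\le K\sum_{k\le n}\mathbf E\,M_k\psi,\qquad\text{that is,}\qquad\sum_{k\le n}\frac{\lambda_k\alpha_k}{p_k}\le a.$$
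Since $\alpha_k\le p_k$ and $-\log(1-x)$ is convex, we have $-\log(1-\alpha_k)\le\lambda_k\alpha_k/p_k$. Letting $n\to\infty$ yields (6).

*Sharpness.* Take $n$ Bernoulli channels with parameter $p$, and let $\varphi=\mathbf 1\{\sum_kY_k\ge2\}$. Choose $p$ so that $\alpha_\varphi=\alpha$; then $np\to\lambda$. If $Q$ is the point mass at $1$, then $\beta_\varphi(k,Q)=(1-p)^{n-1}$. Any local tests satisfying (6) and (7) with a constant $K'$ obey
$$a\ge\sum_k\alpha_k\ge np\big(1-K'(1-p)^{n-1}\big).$$
In the limit, $K'\ge e^\lambda(\lambda-a)/\lambda=K$. ∎

**Proof of the Corollary.** Fix a set $S$ of $s-1$ channels carrying signals, and regard their observations as external randomization. The rule "some channel outside $S$ is selected" is a test $\varphi$ of level at most $\alpha$ for the other $n-s+1$ channels. If the last signal is in channel $k\notin S$, the probability that $k$ is not selected is at least $\beta_\varphi(k,Q)$. By (7) this is at least $\beta_1(\alpha_k)/K(\alpha)$.

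By (6) and the inequality between the arithmetic and geometric means, the average of the $\alpha_k$ is at most $1-(1-\alpha)^{1/(n-s+1)}$. The function $\beta_1$ is convex and nonincreasing. It remains to average over $k$ and $S$. ∎

**Proof of Theorem 4.** Let $h_{k,t}$ be the function $h_k$ built from the test $\mathbf 1\{\tau\le t\}$. It depends only on the first $t$ observations of channel $k$ and does not increase in $t$. Let $U_k$ be independent uniform variables on $(0,1)$, and put
$$\tau_k=\inf\{t:\ K(\alpha)h_{k,t}(Y_k)<U_k\}.$$
Given $Y_k$, the probability that $\tau_k\le t$ is $(1-K(\alpha)h_{k,t}(Y_k))_+$. Now apply Theorem 3 for each $t$. ∎

**Proof of Theorem 5.** Let $\sigma=1$ and $\mu_k=\sqrt{z_k^2-\delta}$. The letter $c$ denotes positive absolute constants. All asymptotic relations are for $\alpha\to0$, uniformly in the prior, in $k$ and in $\delta\in[0,2\alpha]$.

Replacing $Y_k$ by $r_kY_k+\sqrt{1-r_k^2}\,\xi_k'$, with new independent Gaussian noise $\xi_k'$, preserves $\mathrm H_0$ and multiplies the amplitude by $r_k\in[0,1]$. So $\inf_\varphi\bar\beta_\varphi(\delta)$ does not decrease in $\delta$. Since $\alpha\le\sum_k\alpha_k\le a$, we also have
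$$V:=\sum_{j<k}\alpha_j\alpha_k=\frac12\Big(\alpha^2-\sum_k\alpha_k^2\Big)+o(\alpha^2).$$
It therefore suffices to prove that, for $0\le\delta\le2\alpha$,
$$\frac2{t^*}\big[\bar\beta_{\varphi^*}(\delta)-\bar\beta_{\varphi^*}(0)\big]=\frac{\alpha\delta}2+o(\alpha^2),\tag{17}$$
$$\frac2{t^*}\big[\bar\beta_{\varphi^*}(\delta)-\inf_\varphi\bar\beta_\varphi(\delta)\big]=V+o(\alpha^2).\tag{18}$$

*Step 1: proof of (17).* Since $\alpha_k\le\alpha$, the $z_k$ tend to infinity uniformly. Thus
$$\frac{2\bar\pi_k}{t^*}=2e^{-z_k^2/2}=(1+o(1))\sqrt{2\pi}\,z_k\alpha_k,\qquad z_k-\mu_k=(1+o(1))\frac{\delta}{2z_k}.\tag{19}$$
The MAP test misses the signal $\pm\mu$ in channel $k$ with probability
$$\frac{1-\alpha}{1-\alpha_k}\big[\Phi(z_k-\mu)-\Phi(-z_k-\mu)\big],$$
where $\Phi$ is the standard normal distribution function. On $[\mu_k,z_k]$ the derivative of this expression in $\mu$ is $-(1+o(1))/\sqrt{2\pi}$. Together with (19) this gives (17).

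*Step 2: reformulation of (18).* The likelihood ratio in channel $k$ is $l_k(y)=e^{-\mu_k^2/2}\cosh(\mu_ky)$. Put
$$w_k=\frac1{l_k(z_k)}=2e^{-z_k^2/2}\,\frac{e^{(z_k-\mu_k)^2/2}}{1+e^{-2\mu_kz_k}}.$$
By (19), $w_k=2\bar\pi_k/t^*+o(\alpha\alpha_k)$ and $w_k=o(\sqrt\alpha)$. So we may replace the weights $2\bar\pi_k/t^*$ in (18) by $w_k$.

From now on let $x_k=w_kl_k(\xi_k)$ and $L=\sum_kx_k$. Then $\psi^*=\mathbf 1\{x_k<1\text{ for all }k\}$. For $t\ge0$ and any test of level at most $\alpha$,
$$\mathbf E\,L(\psi^*-\psi)\le\mathbf E(L-t)(\psi^*-\psi)\le\mathbf EZ_t,\qquad Z_t=(L-t)_+\psi^*+(t-L)_+(1-\psi^*).$$
Both inequalities are equalities for the Neyman–Pearson test and its threshold. So (18) is equivalent to
$$\min_{t\ge0}\mathbf EZ_t=V+o(\alpha^2).\tag{20}$$

*Step 3: the law of $x_k$.* Let $0<s\le1$. If $x_k>s$, then $|\xi_k|>z_k-\log(2/s)/\mu_k$. The Gaussian tail is log-concave, and its hazard rate at $z$ is at most $z+1/z$. Hence for small $\alpha$,
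$$\mathbf P\{x_k>s\}\le\alpha_k(2/s)^{(z_k+1/z_k)/\mu_k}\le c\,\alpha_ks^{-3/2}.\tag{21}$$
At the point $x=\cosh(\mu_ky)/\cosh(\mu_kz_k)$, $y>0$, the density of $x_k$ equals
$$\frac{2e^{-y^2/2}}{\sqrt{2\pi}\,\mu_k\,x\tanh(\mu_ky)}.$$
It decreases in $x$. Uniformly on compact subsets of $(0,\infty)$ we have $y=z_k+(\log x+o(1))/\mu_k$, so the density there is
$$(1+o(1))\,\alpha_k/x^2.\tag{22}$$
In particular, it is at most $c\alpha_k$ on $[1/2,\infty)$.

Fix $\eta\in(0,1/8]$; the remainder terms below may depend on $\eta$. Put
$$J=\{k:x_k>\eta\},\qquad b=\mathbf E\sum_{k\notin J}x_k,\qquad R=\sum_{k\notin J}x_k-b.$$
By (21), $\sum_k\mathbf E\,x_k^2\mathbf 1\{x_k\le\eta\}\le c\alpha\sqrt\eta$. For a fixed set $T$ of at most three indices, on the event $T\subseteq J$ the variable $R$ coincides with
$$R_T=\sum_{k\notin T}x_k\mathbf 1\{x_k\le\eta\}-b,$$
which is independent of $(x_k)_{k\in T}$. Since $\mathbf Ex_k=w_k=o(\sqrt\alpha)$,
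$$\mathbf ER_T^2\le c\alpha\sqrt\eta+o(\alpha).\tag{23}$$
Further, for $r=6\log(1/\alpha)$ we have $\log\mathbf Ee^{rR}\le c\alpha r^2e^{r\eta}=o(1)$. Hence
$$\mathbf E\,R\,\mathbf 1\{R>1/2\}\le\mathbf Ee^{r(R-1/2)}=O(\alpha^3).\tag{24}$$
We shall also need the integral
$$\int_0^1\!\!\int_0^1\frac{(x+y-1)_+}{x^2y^2}\,dx\,dy=\int_0^1\frac{-\log(1-y)-y}{y^2}\,dy=\sum_{i\ge2}\frac1{i(i-1)}=1.\tag{25}$$

*Step 4: the upper bound in (20).* Take $t=1+b$, so that $L-t=R+\sum_{k\in J}x_k-1$. We split $\mathbf EZ_t$ into cases.

- If $|J|\le1$ and $R>1/2$, then $Z_t\le R$. By (24) this contributes $O(\alpha^3)$.
- If $J$ is empty and $R\le1/2$, then $Z_t=0$.
- If $J=\{k\}$ and $R\le1/2$, then $Z_t\le|R|$, and $Z_t=0$ unless $x_k$ lies between $1$ and $1-R$. This contributes at most $c\sum_k\alpha_k\mathbf ER_{\{k\}}^2\le c\alpha^2\sqrt\eta+o(\alpha^2)$.
- If $J=\{j,k\}$, then $Z_t\le(x_j+x_k-1)_+\mathbf 1\{x_j,x_k<1\}+|R|$. By (21)–(23) and (25), this contributes at most $V+o(\alpha^2)$.
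- If $|J|\ge3$, then $Z_t\le|J|+|R|$. Summing over the triples $T\subseteq J$ and using (21) and (23), we get a contribution $O(\alpha^3)$.

Thus $\min_t\mathbf EZ_t\le V+c\alpha^2\sqrt\eta+o(\alpha^2)$.

*Step 5: the lower bound in (20).* Write $t=1+b+d$. Let $|T|\le2$. Given any values $x_k>\eta$ for $k\in T$, the event $\{J=T,\ |R|\le\eta/3\}$ has probability $1-o(1)$, by (21) and (23).

Suppose that $d>\eta$. Then $Z_t\ge\eta/3$ whenever $J=\{k\}$, $1\le x_k\le1+\eta/3$ and $|R|\le\eta/3$. By (22), $\mathbf EZ_t\ge c\eta^2\alpha$, which exceeds $V$ for small $\alpha$.

Suppose that $d\le\eta$. Then $Z_t\ge(x_j+x_k-1-2\eta)_+$ whenever $J=\{j,k\}$, $x_j,x_k<1$ and $|R|\le\eta/3$. By (22),
$$\mathbf EZ_t\ge(1-o(1))\,V\int_\eta^1\!\!\int_\eta^1\frac{(x+y-1-2\eta)_+}{x^2y^2}\,dx\,dy.$$
By (25) the integral tends to $1$ as $\eta\to0$. Since $\eta$ is arbitrary, Steps 4 and 5 give (20). ∎

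## References

1. Burnaev, E.V. and Golubev, G.K., On One Problem in Multichannel Signal Detection, *Probl. Inf. Transm.*, 2017, vol. 53, no. 4; arXiv:1712.06335.
2. Dobrushin, R.L., A Statistical Problem Arising in the Theory of Detection of Signals in the Presence of Noise in a Multi-Channel System and Leading to Stable Distribution Laws, *Theory Probab. Appl.*, 1958, vol. 3, no. 2.
3. Burnashev, M.V. and Begmatov, I.A., On a Problem of Signal Detection Leading to Stable Distributions, *Theory Probab. Appl.*, 1990, vol. 35, no. 3.
4. Ingster, Yu.I. and Suslina, I.A., *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, New York: Springer, 2003.
5. Nolte, L.W. and Jaarsma, D., More on the Detection of One of M Orthogonal Signals, *J. Acoust. Soc. Amer.*, 1967, vol. 41, no. 2.
6. Donoho, D. and Jin, J., Higher Criticism for Detecting Sparse Heterogeneous Mixtures, *Ann. Statist.*, 2004, vol. 32, no. 3.
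7. Arias-Castro, E., Candès, E.J., and Plan, Y., Global Testing under Sparse Alternatives: ANOVA, Multiple Comparisons and the Higher Criticism, *Ann. Statist.*, 2011, vol. 39, no. 5.
8. Li, X. and Fithian, W., Optimality of the Max Test for Detecting Sparse Signals with Gaussian or Heavier Tail, arXiv:2006.12489.
9. Wang, P., Finite-Sample Calibration and Power Benchmarks in Two-Sample Random-Integration Tests, arXiv:2611.00865.
10. Fellouris, G. and Tartakovsky, A.G., Almost Optimal Sequential Tests of Discrete Composite Hypotheses, arXiv:1204.5291.
11. Hadjiliadis, O., Zhang, H., and Poor, H.V., One Shot Schemes for Decentralized Quickest Change Detection, arXiv:0808.0291.
12. Fellouris, G. and Sokolov, G., Second-Order Asymptotic Optimality in Multisensor Sequential Change Detection, arXiv:1410.3815.
13. Lewis, T. and Thompson, J.W., Dispersive Distributions, and the Connection between Dispersivity and Strong Unimodality, *J. Appl. Probab.*, 1981, vol. 18, no. 1.
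14. Hoeffding, W., On the Distribution of the Number of Successes in Independent Trials, *Ann. Math. Statist.*, 1956, vol. 27, no. 3.
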